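\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\Attn}{\mathsf{Attn}}

\title{Counting Shows That Visual Autoregressive Transformers\\ Need $\Omega(n^2 d)$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The key-value (KV) cache is a major memory cost of Visual Autoregressive transformers. Cao, Li, Ke, Liang, Shi and Song proved that computing attention at a final scale of size $n\times n$ takes $\Omega(n^2d)$ bits of memory when the embedding dimension is $d=\Omega(\log n)$. Their proof rests on the Johnson--Lindenstrauss lemma and the randomized communication complexity of \textsc{Index}. We give a proof of a few lines that uses neither. If the $j$-th token receives attention weight proportional to $2^j$, then binary cached values appear as the binary digits of the rescaled output, and counting memory states finishes the proof. This gives at least $(n^2-1)d/3$ bits for every $d\ge 1$. The same count, with keys on a parabola, gives the same bound for $(1\pm\eta)$-approximation for every $\eta<1$ and every $d\ge2$.
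\end{abstract}

\section{Introduction}

The Visual Autoregressive ($\VAR$) transformer \cite{tjy24} generates an image as a sequence of token maps of growing resolution. Each map attends to all earlier maps, whose keys and values are kept in a cache. If the last map has size $n\times n$ and the embedding dimension is $d$, this cache holds $\Theta(n^2d)$ numbers.

Cao, Li, Ke, Liang, Shi and Song \cite[Theorem~4.5]{clk25} showed that this order cannot be improved in the worst case. For a universal constant $C_u>1$ and all $d\ge C_u\log n$, computing the last attention output with probability at least $9/10$ takes $\Omega(n^2d)$ bits. Their proof adapts one of Haris and Onak \cite{ho25}. It builds nearly orthogonal keys by a random projection, estimates how sharply the softmax concentrates on one key, and reduces from a variant of the \textsc{Index} communication problem.

\begin{problem}\label{pbm:direct}
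Can the $\Omega(n^2d)$ lower bound be derived directly from the definition of attention?
\end{problem}

We answer Problem~\ref{pbm:direct} affirmatively, and the direct proof needs no hypothesis on $d$.

\begin{theorem}[Lower bound for exact attention, informal version of Theorem~\ref{thm:exact}]
For every $d\ge1$, an algorithm that computes the attention output at the final $n\times n$ scale with probability at least $9/10$ needs at least $n^2d/4$ bits of memory.
\end{theorem}

\subsection{Our Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{clk25} from the uniqueness of binary expansions and the pigeonhole principle. The proof uses no random construction, softmax estimate or communication lower bound.
\item We give a short proof of its extension to approximate attention \cite[Theorem~4.6]{clk25}. The last scale has more queries than there are earlier tokens, so one output can look up all the earlier values at once. This is why counting can again replace \textsc{Index}.
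\item Both bounds have an explicit constant. The condition $d=\Omega(\log n)$ becomes $d\ge1$ in the exact case and $d\ge2$ in the approximate case.
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the proofs, which invoke no outside result. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Visual Autoregressive Models}
Next-scale prediction was introduced in \cite{tjy24}. The streaming formulation of its cache, and the two lower bounds that we reprove, are due to \cite{clk25}.

\subsection{KV Cache Compression}
Apart from \cite{clk25}, the closest work is \cite{ho25}, which proves the analogous bound for token-by-token generation using \textsc{Index} and random projections. From these two papers we keep the plan of storing a bit matrix in the values and examining the memory just before the last step.

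Other work bounds the norms of keys and queries and measures error in Euclidean norm. Sublinear space is then possible \cite{ksh25,lak26,cfi26}. The space lower bounds of \cite{ksh25,cfi26} in that setting also use \textsc{Index} and random keys. They address finer trade-offs, which we do not claim to recover. We know of no earlier proof of the theorem of \cite{clk25} that avoids these two tools.

\subsection{Theoretical Capabilities and Limitations of Transformers}
Our ingredients are all familiar, and our contribution is to observe that they suffice here. Lemma~\ref{lem:count} is the standard counting argument for memory states. It is used in \cite{jbkm24}, for example, to show that models with a small state cannot copy long strings. Storing a bit string in the digits of one number is a classical device in the theory of neural networks \cite{ss95}.

The keys $(2j,-j^2)$ in Section~\ref{sec:approx} are the table-lookup construction of \cite{bklp24}, in the form given in \cite[Section~5.3.4]{cookbook}. A softmax version appears in \cite{ysca24}. Scaling the query to sharpen the softmax is done as in \cite{ho25}, which credits \cite{kwh23}.

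\section{Preliminary}\label{sec:pre}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:memory} states how memory is counted. We write $[m]=\{1,\dots,m\}$, and $\mathbf{e}_1$ for the first standard basis vector of $\R^d$.

\subsection{KV-Cache Compression in VAR}\label{sec:problem}

As in \cite[Section~4.5]{clk25}, there are $N\ge2$ scales. Scale $r$ has height and width $h_r=w_r=2^{r-1}$, and $n=2^{N-1}$. Let $L$ be the number of tokens before the last scale, and let $T$ be the total number of tokens:
\begin{align*}
L:=\sum_{r=1}^{N-1}h_rw_r=\frac{n^2-1}{3},\qquad T:=L+n^2 .
\end{align*}
Since $n\ge2$, we have $n^2/4\le L\le n^2$.

\begin{definition}[KV-cache compression in $\VAR$, Definition~3.7 of \cite{clk25} with tokens as rows]\label{def:problem}
At iteration $r\in[N]$, the algorithm receives query, key and value matrices $Q_r,K_r,V_r\in\R^{h_rw_r\times d}$. Stack the $K_r$ in order into a matrix $\mathsf K_N$ with rows $k_1,\dots,k_T$, and the $V_r$ into a matrix $\mathsf V_N$ with rows $v_1,\dots,v_T$. Let $q_1,\dots,q_{n^2}$ be the rows of $Q_N$. The required output at iteration $N$ is
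\begin{align*}
o_N:=\Attn(Q_N,\mathsf K_N,\mathsf V_N):=P\,\mathsf V_N\in\R^{n^2\times d},
\qquad\text{where}\quad
P_{i,j}:=\frac{\exp\langle q_i,k_j\rangle}{\sum_{t=1}^T\exp\langle q_i,k_t\rangle}.
\end{align*}
A matrix $\mathcal O$ is a $(1\pm\eta)$-approximation of $o_N$ if $|\mathcal O_{i,c}-(o_N)_{i,c}|\le\eta\,|(o_N)_{i,c}|$ for all $i$ and $c$.
\end{definition}

\subsection{Memory Model}\label{sec:memory}

The next definition makes explicit the model used in the reduction of \cite{clk25}.

\begin{definition}[Memory]\label{def:memory}
An algorithm uses $S$ bits of memory if all that it retains from the first $N-1$ iterations is a state in $\{0,1\}^S$. Its final output $\mathcal O$ is a function of this state, the last triple $(Q_N,K_N,V_N)$, and its random coins.
\end{definition}

The coins are independent of the input and may be reread at no cost. Computation within an iteration is unrestricted. These allowances only make the lower bounds stronger.

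\section{Attention Must Remember Every Cached Bit}\label{sec:main}

Section~\ref{sec:count} shows that an algorithm whose output reveals the cached values must have stored them. Sections~\ref{sec:exact} and~\ref{sec:approx} choose keys and queries that make the exact and the approximate output reveal them.

\subsection{Hardness of Recovering the Values}\label{sec:count}

Fix the keys $k_1,\dots,k_T$ and the final queries $q_1,\dots,q_{n^2}$, and set all earlier queries to zero. For $X\in\{0,1\}^{L\times d}$, the \emph{stream of $X$} is the input in which $v_1,\dots,v_L$ are the rows of $X$ and $V_N=0$.

\begin{lemma}[Counting]\label{lem:count}
Let an algorithm use $S$ bits of memory. Suppose there is a function $g$ such that, for every $X\in\{0,1\}^{L\times d}$, the output $\mathcal O$ on the stream of $X$ satisfies $g(\mathcal O)=X$ with probability at least $9/10$. Then $S\ge Ld$.
\end{lemma}

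\begin{proof}
Fix the coins. The last triple does not depend on $X$, so $\mathcal O$ is determined by the state and takes at most $2^S$ values. Hence $g(\mathcal O)=X$ holds for at most $2^S$ matrices $X$. Averaging over the coins gives $\frac{9}{10}\cdot2^{Ld}\le2^S$. Thus $S>Ld-1$, and $S$ is an integer.
\end{proof}

\subsection{Space Lower Bound for Exact Attention}\label{sec:exact}

We now prove the main theorem.

\begin{theorem}[Lower bound for exact attention]\label{thm:exact}
Let $d\ge1$. If an algorithm using $S$ bits of memory outputs $o_N$ with probability at least $9/10$ on every input, then
\begin{align*}
S\ \ge\ Ld\ =\ \frac{(n^2-1)d}{3}\ \ge\ \frac{n^2d}{4}.
\end{align*}
\end{theorem}

\begin{proof}
Take $k_j=j\,\mathbf e_1$ for all $j\in[T]$ and $q_i=(\ln2)\,\mathbf e_1$ for all $i\in[n^2]$. Then $\exp\langle q_1,k_j\rangle=2^j$, so $P_{1,j}=2^j/Z$, where $Z=\sum_{t=1}^T2^t$ does not depend on $X$. On the stream of $X$, for every $c\in[d]$,
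\begin{align*}
Z\cdot(o_N)_{1,c}=\sum_{j=1}^L2^jX_{j,c}.
\end{align*}
So $X_{j,c}$ is the binary digit of weight $2^j$ in the integer $Z\cdot(o_N)_{1,c}$. Apply Lemma~\ref{lem:count} with the function $g$ that reads off these digits.
\end{proof}

\subsection{Space Lower Bound for Approximate Attention}\label{sec:approx}

The proof above reads $L$ digits of each entry in one output row, as exactness permits. The next proof reads only one bit of each entry in $L$ rows. For fixed $\eta$, all its inputs are integers of $O(\log n)$ bits. Its case $\eta=0$ is a second proof of the main theorem of \cite{clk25}, and this proof does not depend on high precision.

\begin{theorem}[Lower bound for approximate attention]\label{thm:approx}
Let $d\ge2$ and $\eta\in[0,1)$. If an algorithm using $S$ bits of memory outputs a $(1\pm\eta)$-approximation of $o_N$ with probability at least $9/10$ on every input, then $S\ge Ld\ge n^2d/4$.
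\end{theorem}

\begin{proof}
Let $\delta=(1-\eta)/2$ and $C=\lceil\ln(T/\delta)\rceil$. Take
\begin{align*}
k_j=(2j,\,-j^2,\,0,\dots,0),\qquad q_i=C\cdot(i,\,1,\,0,\dots,0).
\end{align*}
Fix $i\in[L]$. The query $q_i$ exists because $L\le n^2$. Since $\langle q_i,k_j\rangle=Ci^2-C(i-j)^2$,
\begin{align}\label{eq:gap}
\langle q_i,k_j\rangle\le\langle q_i,k_i\rangle-C\qquad\text{for all }j\in[T]\setminus\{i\}.
\end{align}
Hence $P_{i,j}\le e^{-C}\le\delta/T$ for $j\ne i$. On the stream of $X$, for every $c\in[d]$,
\begin{align*}
|(o_N)_{i,c}-X_{i,c}|
=\Big|\sum_{j\ne i}P_{i,j}\,(v_{j,c}-v_{i,c})\Big|
\le\sum_{j\ne i}P_{i,j}<\delta .
\end{align*}
Here the first step uses $\sum_jP_{i,j}=1$, the second uses that all value entries are $0$ or $1$, and the third uses that the sum has $T-1$ terms.

Let $\mathcal O$ be a $(1\pm\eta)$-approximation of the nonnegative matrix $o_N$.
\begin{itemize}
\item If $X_{i,c}=0$, then $\mathcal O_{i,c}<(1+\eta)\delta=(1-\eta^2)/2$.
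\item If $X_{i,c}=1$, then $\mathcal O_{i,c}>(1-\eta)(1-\delta)=(1-\eta^2)/2$.
\end{itemize}
Apply Lemma~\ref{lem:count} with the function $g$ that thresholds the first $L$ rows at $(1-\eta^2)/2$.
\end{proof}

This completes the proofs of both theorems of \cite{clk25}. We add two remarks on their scope.

\begin{remark}[Small norms]
The theorems of \cite{clk25} do not restrict norms, but the hard inputs there have keys of norm about $1$ and queries of norm $O(\log n)$. Our inputs have polynomially large norms. When $d\ge10\ln T=\Theta(\log n)$, small norms can be restored, because the proof of Theorem~\ref{thm:approx} uses the keys and queries only through~\eqref{eq:gap}.

We use Gilbert's greedy construction \cite{g52}. The number of points of $\{\pm1\}^d$ within Hamming distance $d/4$ of a given point is at most
\begin{align*}
\sum_{t=0}^d\binom dt2^{d/4-t}=\big(2^{1/4}\cdot\tfrac32\big)^d\le0.9^d\cdot2^d\le2^d/T .
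\end{align*}
So we can pick $u_1,\dots,u_T\in\{\pm1\}^d$ one at a time, with pairwise distances above $d/4$. The unit keys $k_j=u_j/\sqrt d$ have pairwise inner products below $1/2$. The queries $q_i=2Ck_i$ therefore satisfy~\eqref{eq:gap}, and they have norm $O(\log n)$ for fixed $\eta$.
\end{remark}

\begin{remark}[Other scale schedules]
The doubling of the scales served only to compute $L$. For any schedule ending in an $n\times n$ scale, the proof of Theorem~\ref{thm:exact} gives $S\ge Ld$. The proof of Theorem~\ref{thm:approx} gives $S\ge\min\{L,n^2\}\,d$, if we let $X$ have $\min\{L,n^2\}$ rows and set the other values to zero. Both bounds are $\Omega(n^2d)$ whenever the last two scales differ in size by a bounded factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For suitable fixed keys and queries, the last attention output of a $\VAR$ stream determines all $Ld$ bits placed in the earlier values. An algorithm that produces this output must therefore carry $Ld=\Omega(n^2d)$ bits into the last iteration. This holds in every dimension for exact attention, and in every dimension $d\ge2$ for approximate attention. As in \cite{clk25}, the bounds concern worst-case streams of queries, keys and values, and they leave room for compressing the caches of particular trained models.

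\end{document}
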